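\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\title{Nonlocal error bounds for nonconvex piecewise quadratic and related piecewise polynomial functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dolgopolik characterised, by an inclusion of recession cones, the piecewise affine functions that have an error bound on a finite union of polyhedra. We extend this theorem to functions whose pieces are arbitrary quadratic polynomials, or convex or concave polynomials of any degree. Such a function has a H\"older error bound, with exponent $1/2$ in the quadratic case, if and only if the recession directions of its local minimisers with positive value are recession directions of one finite union of polyhedra contained in the solution set. It has a linear error bound if and only if an Abadie-type condition holds as well. Examples show that the recession cone of the whole solution set cannot be used instead, and that the theorem fails for cubic polynomials. For piecewise affine functions we also give a criterion valid on an arbitrary set.
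\end{abstract}

\section{Introduction}

Functions that are quadratic on each member of a polyhedral partition arise as objectives, penalties and merit functions in quadratic programming and complementarity \cite{RW,CCHP}. Unlike piecewise affine functions, they need not be Lipschitz continuous, and their sublevel sets need not be finite unions of convex sets.

The theory of error bounds begins with Hoffman's theorem \cite{Hoffman}. For piecewise affine functions, Robinson \cite{Robinson} obtained a bound at all points with small residual, and Gowda \cite{Gowda} characterised global bounds. Dolgopolik \cite[Thm.~9]{D} extended Gowda's result: a piecewise affine $f$ with $S=\{x\mid f(x)\le0\}\neq\emptyset$ satisfies $\tau\dist(\cdot,S)\le[f]_+$ for some $\tau>0$ on a finite union of polyhedra $V$ if and only if
\begin{equation}\label{eq:D}
\{z\mid [f]_+^\infty(z)=0\}\cap0^+V\subseteq0^+S .
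\end{equation}
Here $[f]_+=\max\{f,0\}$, $[f]_+^\infty(z)=\lim_{t\to+\infty}[f]_+(tz)/t$, and $0^+$ denotes the recession cone.

For nonlinear pieces, global H\"older bounds were characterised by W.~Li \cite{WLi95} for \emph{convex} quadratic pieces and by G.~Li \cite{GLi} for \emph{convex} polynomial pieces. Luo and Sturm \cite{LS} obtained the exponent $1/2$ without convexity, globally for one quadratic polynomial and on bounded sets for piecewise quadratic functions; see \cite{NZ00,NZ03,LNP} for further results on quadratic and concave constraints. Criteria for general semialgebraic functions \cite{DHP,JPT} involve all sequences tending to infinity and leave the exponents unspecified. Those for lower semicontinuous functions \cite{AC,Han} require a uniform slope or descent estimate.

Our aim is a recession criterion that allows indefinite quadratic pieces, mixed freely with convex and concave polynomial ones. Let $M$ be the set of local minimisers of $f$ on $V$ at which $f>0$. The main result, Theorem~\ref{thm:main}, says that a H\"older bound with an explicit exponent holds on $V$ exactly when $0^+M\subseteq0^+W$ for some finite union of polyhedra $W\subseteq S$. A linear bound holds exactly when, in addition, a pointwise inclusion of tangent cones is satisfied. For piecewise affine $f$ we recover \eqref{eq:D}, and only directions in $0^+M$ have to be tested. The set $W$ cannot be dispensed with: for the piecewise quadratic function of Example~\ref{ex:rays} one has $0^+V\subseteq0^+S$ and an error bound on every ray in $V$, but none on $V$. A second result, Theorem~\ref{thm:frames}, removes every assumption on $V$ in the piecewise affine case.

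Parts of Theorem~\ref{thm:main} have predecessors. For convex pieces and $V=\R^d$, the equivalence of its statements (a) and (b) is due to G.~Li \cite{GLi}. Abadie's condition characterises linear bounds for convex quadratic systems \cite{WLi97} and, under an asymptotic qualification condition, for convex polynomial systems \cite{Ngai}. Its necessity is a general fact (cf.\ \cite{Han}). As far as we know, the recession criterion and the characterisation of linear bounds are new already for nonconvex piecewise quadratic functions with $V=\R^d$.

Section~\ref{sec:prelim} lists the known results we use, and Section~\ref{sec:cells} describes critical sets and local minimisers. The error bounds are proved in Section~\ref{sec:main} and applied to systems of constraints in Section~\ref{sec:systems}.

\section{Preliminaries}\label{sec:prelim}

The norm is Euclidean, $B(x,r)$ is a closed ball, and $K^*=\{v\mid\langle v,k\rangle\le0\ \forall k\in K\}$. The tangent cone $T_Q(x)$ consists of the limits of sequences $h_k$ such that $x+t_kh_k\in Q$ for some $t_k\downarrow0$. As in \cite{D}, the recession cone $0^+Q$ is the set of $z$ such that $x+\R_+z\subseteq Q$ for some $x$. In particular, $0^+\emptyset=\emptyset$.

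A \emph{polyhedral union} is a finite union of closed convex polyhedra. For finitely many closed convex sets $Q_i$ one has
\begin{equation}\label{eq:union}
0^+\bigcup_iQ_i=\bigcup_i0^+Q_i,
\end{equation}
because a ray in the union has an unbounded part, and hence a tail, in one $Q_i$. By Motzkin's theorem \cite[Sect.~19]{Rock}, a nonempty polyhedron is the sum of a polytope and its recession cone. Consequently:
\begin{equation}\label{eq:Motzkin}
\text{a nonempty polyhedral union $W$ is at finite Hausdorff distance from $0^+W$.}
\end{equation}

\begin{theorem}[Majthay \cite{Majthay}, Contesse \cite{Contesse}]\label{thm:MC}
A point $x$ of a polyhedron $P$ is a local minimiser on $P$ of a polynomial $q$ of degree at most two if and only if $\langle\nabla q(x),h\rangle\ge0$ for all $h\in T_P(x)$, and $\langle h,\nabla^2q\,h\rangle\ge0$ for all $h\in T_P(x)$ with $\langle\nabla q(x),h\rangle=0$.
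\end{theorem}

\begin{theorem}[Gwo\'zdziewicz \cite{Gw}]\label{thm:Gw}
If a polynomial $q$ of degree $m$ on $\R^n$ has a strict local minimum at $x_0$, then $q(x)-q(x_0)\ge\kappa\|x-x_0\|^{(m-1)^n+1}$ near $x_0$ for some $\kappa>0$.
\end{theorem}

\begin{definition}
A polynomial on $\R^d$ is \emph{admissible} if it has degree at most two, or is convex, or is concave. A function $f\colon\R^d\to\R$ is \emph{piecewise admissible} if $\R^d$ is covered by finitely many polyhedra on each of which $f$ agrees with an admissible polynomial.
\end{definition}

Such functions are continuous and have directional derivatives $f'(x;h)$. From now on $f$ is piecewise admissible, $m\ge2$ bounds the degrees of its pieces, and
\[
N=(m-1)^d+1,\qquad\gamma=1/N .
\]
Thus $\gamma=1/2$ for piecewise quadratic functions. Except in Subsection~\ref{sub:frames}, we fix nonempty polyhedral unions $V\subseteq X\subseteq\R^d$ and put
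\begin{align*}
S&=\{x\in X\mid f(x)\le0\},\\
M&=\{x\in V\mid f(x)>0,\ x\text{ is a local minimiser of $f$ on }V\}.
\end{align*}
We always assume that $S\ne\emptyset$. The setting of \cite{D} is $X=\R^d$. We say that $f$ has an \emph{error bound} on $V$, respectively a \emph{H\"older error bound with exponent} $\alpha\in(0,1]$, if for some $\tau>0$ and all $x\in V$
\[
\tau\dist(x,S)\le[f]_+(x),\quad\text{respectively}\quad
\tau\dist(x,S)\le[f]_+(x)+[f]_+(x)^\alpha .
\]

\section{Critical sets and local minimisers}\label{sec:cells}

The first lemma collects essentially known facts; see \cite[proof of Cor.~2]{DHP} for quadratic and \cite{GLi} for convex polynomials. We prove them in the form needed below.

\begin{lemma}\label{lem:poly}
Let $q$ be an admissible polynomial of degree at most $m$.
\begin{enumerate}
\item If $q$ is affine on a translate $b+L$ of a subspace $L$, then it is affine on every translate of $L$. If, moreover, $q$ is convex or concave, then $q(x+z)-q(x)=q(b+z)-q(b)$ for all $x\in\R^d$, $z\in L$.
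\item Let $A$ be an affine subspace, $\nabla_Aq$ the gradient of $q|_A$, and $Z\subseteq A$ the zero set of $\nabla_Aq$. If $Z=\emptyset$, then $\inf_A\|\nabla_Aq\|>0$. Otherwise $Z$ is an affine subspace, $q$ has a constant value $c$ on $Z$, and for some $\kappa>0$ and all $x\in A$
\begin{align*}
\|\nabla_Aq(x)\|&\ge\kappa\min\{1,|q(x)-c|^{1-\gamma}\},\\
\|\nabla_Aq(x)\|&\ge\kappa\min\{1,\dist(x,Z)^{N-1}\}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The concave case follows from the convex one by a change of sign.

1. If $\deg q\le2$, the Hessian is constant and the claim is clear. Let $q$ be convex, $z\in L$ and $\beta=q(b+z)-q(b)$. For $0<\varepsilon<1$,
\[
q\big((1-\varepsilon)x+\varepsilon(b+z/\varepsilon)\big)\le(1-\varepsilon)q(x)+\varepsilon q(b)+\beta .
\]
Hence $q(x+z)\le q(x)+\beta$. Replacing $(x,z)$ by $(x+z,-z)$ gives equality.

2. Identify $A$ with $\R^n$, $n\le d$, and write $r=\dist(x,Z)$. If $\deg q\le2$, then $\nabla q$ is affine and has closed range, which settles the case $Z=\emptyset$. If $Z\ne\emptyset$, diagonalisation gives $\|\nabla q(x)\|\ge\kappa'r$ and $|q(x)-c|\le Cr^2$. Both estimates follow, as $N\ge2$.

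Let $q$ be convex. If it is affine and nonconstant on some line, then by part~1 its derivative in that direction is a nonzero constant, and $\inf\|\nabla q\|>0$. Otherwise, again by part~1, the directions of lines on which $q$ is affine form a subspace $L$, and $q$ is invariant under translations by $L$. A convex polynomial of one variable that is bounded above on a half-line is affine. So the sublevel sets of $q|_{L^\perp}$ contain no rays and are compact. The minimiser $x_0$ of $q|_{L^\perp}$ is unique, since a polynomial constant on a segment is constant on its line. Thus $Z=x_0+L$. Theorem~\ref{thm:Gw} on $L^\perp$ and convexity give
\[
q(x)-c\ge\kappa'\min\{r,r^N\},\qquad r\|\nabla q(x)\|\ge q(x)-c .
\]
The first inequality also yields $r\le C\max\{q(x)-c,(q(x)-c)^\gamma\}$, and both estimates follow.
\end{proof}

Choose a finite family $\mathcal H$ of affine functions such that every polyhedron in the descriptions of $f$, $X$ and $V$ is given by inequalities $\ell\le0$ with $\ell\in\mathcal H$. Write $\ell^\circ$ for the linear part of $\ell$. A \emph{cell} is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of every $\ell\in\mathcal H$. We use the following elementary properties.
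\begin{itemize}
\item The cells are relatively open convex sets that partition $\R^d$. The closure of a cell is obtained by relaxing its strict inequalities, so it is a polyhedron and a union of cells.
\item If a cell $G$ meets $V$ or $X$, then $\cl G$ lies in that set. On $\cl G$ the function $f$ agrees with an admissible polynomial $q_G$. If $D$ is a cell and $G\subseteq\cl D$, then $q_D=q_G$ on $\aff G$.
\item The cone $T_{\cl D}(x)$ depends only on $D$ and the cell of $x$. Hence there is a finite set $E$ of unit vectors such that each of these cones is generated by the elements of $E$ that it contains.
\end{itemize}

Apply Lemma~\ref{lem:poly} to $q_G$ and $\aff G$, and denote the resulting gradient, critical set and critical value by $\nabla_Gf$, $Z_G$ and $c_G$. Let $\Lambda=\{0\}\cup\{c_G\mid Z_G\ne\emptyset\}$. This set is finite, and for a suitable $\kappa>0$, every cell $G$ and every $x\in G$,
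\begin{equation}\label{eq:slope}
\|\nabla_Gf(x)\|\ge\omega(f(x)),\qquad\omega(t):=\kappa\min\{1,\dist(t,\Lambda)^{1-\gamma}\}.
\end{equation}

Suppose that $G\subseteq\cl D$ and $Z_G\neq\emptyset$. Then $q_D$ is constant on $Z_G$. By Lemma~\ref{lem:poly}, either $\deg q_D\le2$ or $q_D$ is invariant under translations parallel to $Z_G$. In both cases
\begin{equation}\label{eq:uniform}
\begin{gathered}
\nabla q_D\text{ is affine on }Z_G,\\
\nabla q_D(z+h)-\nabla q_D(z)\text{ does not depend on }z\in Z_G\quad(h\in\R^d).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:M}
The set $\cl M$ is a finite union of polyhedra, on each of which $f$ is a positive constant, and $0^+M=0^+\cl M$.
\end{lemma}

\begin{proof}
Fix a cell $G\subseteq V$. Then $M\cap G\subseteq G\cap Z_G$, and $f=c_G$ on the latter set. A point $x\in G\cap Z_G$ is a local minimiser of $f$ on $V$ if and only if it is a local minimiser of $q_D$ on $\cl D$ for each cell $D\subseteq V$ with $G\subseteq\cl D$. Fix such a $D$. Near $x$ the set $\cl D$ coincides with $x+T$, where the cone $T=T_{\cl D}(x)$ is independent of $x\in G$.

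If $q_D$ is invariant along $Z_G$, local minimality does not depend on $x\in G\cap Z_G$. If $\deg q_D\le2$, it depends only on the signs of the numbers $\langle\nabla q_D(x),e\rangle$, $e\in E\cap T$. Indeed, the first condition of Theorem~\ref{thm:MC} says that these numbers are nonnegative. When they are, the cone in the second condition is generated by those $e$ for which they vanish.

Thus $M\cap G$ is a finite union of sets cut out of $G\cap Z_G$ by prescribing the signs of finitely many affine functions. Each of these sets is convex and relatively open, and has polyhedral closure. Such a set has the same recession cone as its closure \cite[Cor.~8.3.1]{Rock}. It remains to use \eqref{eq:union}.
\end{proof}

\section{Nonlocal error bounds for piecewise admissible functions}\label{sec:main}

\subsection{Error bounds on sublevel sets}

We first prove an unconditional estimate, which shows that local minimisers are the only obstruction to a H\"older bound. Reparametrising $f$ and then using a slope argument is a standard device \cite{Kurdyka,AC,CM}. The additional step here is to pass through critical points that are not local minimisers.

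\begin{theorem}\label{thm:descent}
There is $C>0$ such that for every $x\in V$ some $y\in(S\cap V)\cup M$ satisfies
\[
f(y)\le f(x),\qquad\|x-y\|\le C\big([f]_+(x)+[f]_+(x)^\gamma\big).
\]
In particular, $f$ has a H\"older error bound with exponent $\gamma$ on $\{x\in V\mid f(x)<\rho\}$, where $\rho=\inf_Mf\in(0,+\infty]$.
\end{theorem}

\begin{proof}
Put $\Phi(t)=\int_0^tds/\omega(s)$ for $t\ge0$, and $\psi=\Phi\circ[f]_+$. Since $\kappa/\omega(s)\le1+\sum_{c\in\Lambda}|s-c|^{\gamma-1}$, one has $\Phi(t)\le C'(t+t^\gamma)$. The function $\Phi$ is continuous, strictly increasing, and differentiable outside $\Lambda$. We shall use the following observation.

$(*)$ \emph{If $0<\theta<1$, $a\in\R^d$, and $w$ is a local minimiser of $\psi+\theta\|\cdot-a\|$ on $V$ with $f(w)>0$, then $f(w)\in\Lambda$.}

Otherwise, by \eqref{eq:slope}, the restriction of $\psi$ to the cell of $w$ would have a gradient of norm at least $1>\theta$ at $w$.

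Let $x\in V$. If $f(x)\le0$, take $y=x$. Otherwise let $y$ minimise the coercive function $\psi+\frac12\|\cdot-x\|$ on $V$. Then $f(y)\le f(x)$ and $\|y-x\|\le2\psi(x)$, and the triangle inequality gives
\begin{equation}\label{eq:Ekeland}
\psi(y)-\psi(w)\le\tfrac12\|w-y\|\quad\forall w\in V.
\end{equation}

Suppose that $y\notin S\cup M$, so that $c=f(y)>0$ and $y$ is not a local minimiser. Choose $c'\in(0,c)$ with $(c',c)\cap\Lambda=\emptyset$, and let $\Delta=\Phi(c)-\Phi(c')$. There is $y'\in V$ with $c'<f(y')<c$ and $\|y'-y\|<\Delta/2$. Let $w$ minimise
\[
\max\{\psi,\Phi(c')\}+\tfrac23\|\cdot-y'\|
\]
on $V$. Comparison with $y'$ gives $f(w)<c$ and $\|w-y'\|\le3\Delta/2$. By $(*)$, $f(w)$ cannot lie in $(c',c)$, so $f(w)\le c'$. Now \eqref{eq:Ekeland} yields $\Delta\le\frac12\|w-y\|<\Delta$, a contradiction.

Finally, $\rho>0$ by Lemma~\ref{lem:M}, and $f(x)<\rho$ forces $y\in S$.
\end{proof}

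\subsection{Error bounds on polyhedral unions: general conditions}

Consider the recession condition
\begin{equation}\label{eq:R}\tag{R}
0^+M\subseteq0^+W\quad\text{for some polyhedral union }W\subseteq S
\end{equation}
and the Abadie-type condition
\begin{equation}\label{eq:A}\tag{A}
\{h\in T_V(x)\mid f'(x;h)\le0\}\subseteq T_S(x)\quad\text{for all $x\in V$ with }f(x)=0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $f$ be piecewise admissible, let $V\subseteq X$ be polyhedral unions, and let $S\ne\emptyset$.
\begin{enumerate}
\item The following are equivalent:
\begin{enumerate}
\item $f$ has a H\"older error bound with exponent $\gamma$ on $V$;
\item $\dist(\cdot,S)$ is bounded on $\{x\in V\mid f(x)\le c\}$ for every $c\in\R$;
\item $\dist(\cdot,S)$ is bounded on $M$;
\item condition \eqref{eq:R} holds.
\end{enumerate}
\item The function $f$ has an error bound on $V$ if and only if \eqref{eq:R} and \eqref{eq:A} hold. This is the case whenever $f$ has a H\"older error bound on $V$ with some exponent $\alpha>1/2$.
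\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first finds polyhedra inside the set $S$, which is in general curved and nonconvex.

\begin{lemma}\label{lem:W}
Let $K$ be a polyhedral cone and $a\in\R^d$. Suppose that $f$ is constant and $\dist(\cdot,S)$ is bounded on $a+K$. Then $K=0^+W$ for some polyhedral union $W\subseteq S$.
\end{lemma}

\begin{proof}
Cut $K$ by the hyperplanes $\ell^\circ=0$, $\ell\in\mathcal H$. By \eqref{eq:union} the resulting cones can be treated separately, so we assume that no $\ell^\circ$ takes both signs on $K$. Let $L$ be the span of $K$ and $w$ a relative interior point of $K$. If $\ell^\circ(w)=0$, then $\ell^\circ$ vanishes on $K$.

Let $r$ bound $\dist(\cdot,S)$ on $a+K$. Take $t>0$ so large that on $U=B(a+tw,r)$ every $\ell\in\mathcal H$ with $\ell^\circ(w)\ne0$ has the sign of $\ell^\circ(w)$. Then
\begin{equation}\label{eq:samecell}
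b+K\text{ is contained in the cell of }b\quad\forall b\in U.
\end{equation}

\textbf{Step 1: $f$ is affine on $b+K$ for every $b\in U$.}
Let $G$ be a cell meeting $U$. By \eqref{eq:samecell}, $K\subseteq0^+\cl G$, so $f=q_G$ on $b+K$ for all $b\in U\cap\cl G$. By Lemma~\ref{lem:poly}, the assertion holds either for all these $b$ or for none of them. Hence the set of $b\in U$ for which it holds and its complement in $U$ are both closed. The first contains the centre of $U$, and $U$ is connected. Therefore
\[
f(b+k)=f(b)+\langle v(b),k\rangle\quad\forall b\in U,\ k\in K,
\]
with a unique $v(b)\in L$. Letting $k$ run through a basis of $L$ contained in $K$ shows that $v$ is continuous.

\textbf{Step 2: reduction to finitely many points $b$.}
Given $k\in K$, take $s\in S$ with $\|s-(a+tw+k)\|\le r$. The point $b=s-k$ lies in $U$. By \eqref{eq:samecell} it lies in the same cell as $s$, and so in $X$. Thus
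\begin{equation}\label{eq:min}
\min_{b\in U\cap X}\big(f(b)+\langle v(b),k\rangle\big)\le0\quad\forall k\in K.
\end{equation}
We claim that the compact convex set $\co\{(f(b),v(b))\mid b\in U\cap X\}$ meets the cone $(-\infty,0]\times K^*$. If not, strict separation gives $\lambda\ge0$ and $k\in K^{**}=K$ such that $\lambda f(b)+\langle v(b),k\rangle>0$ on $U\cap X$. By compactness we may increase $\lambda$ slightly and assume $\lambda>0$. Then $k/\lambda$ violates \eqref{eq:min}, which proves the claim.

Consequently there are $b_1,\dots,b_n\in U\cap X$ and positive weights $\lambda_i$ with $\sum_i\lambda_if(b_i+k)\le0$ for all $k\in K$. So the polyhedra
\[
K_i=\{k\in K\mid f(b_i)+\langle v(b_i),k\rangle\le0\}
\]
cover $K$. By \eqref{eq:samecell}, $b_i+K\subseteq X$, and hence $W=\bigcup_i(b_i+K_i)\subseteq S$. Finally, \eqref{eq:union} gives $0^+W=\bigcup_i0^+K_i=0^+K=K$.
\end{proof}

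The second lemma turns the pointwise condition \eqref{eq:A} into an estimate that is uniform on the possibly unbounded set $V$.

\begin{lemma}\label{lem:A}
If \eqref{eq:A} holds and $f$ has a H\"older error bound with exponent $\gamma$ on $V$, then $f$ has an error bound on $V$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $x_n\in V\setminus S$ with $\varepsilon_n:=2f(x_n)/\dist(x_n,S)\to0$. The H\"older bound reads $2\tau\le\varepsilon_n(1+f(x_n)^{\gamma-1})$, so $f(x_n)\to0$.

\textbf{Step 1: almost critical points.}
Let $y_n$ minimise $[f]_++\varepsilon_n\|\cdot-x_n\|$ on $V$. Then $\|y_n-x_n\|\le\frac12\dist(x_n,S)$, whence
\begin{equation}\label{eq:yn}
0<f(y_n)\le f(x_n)\le\varepsilon_n\dist(y_n,S).
\end{equation}
After passing to a subsequence, all $y_n$ lie in one cell $G\subseteq V$. Minimality gives $\|\nabla_Gf(y_n)\|\le\varepsilon_n$. By Lemma~\ref{lem:poly}, $Z_G\ne\emptyset$, $\dist(y_n,Z_G)\to0$ and $c_G=\lim f(y_n)=0$.

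\textbf{Step 2: choice of nearby critical points.}
Let $\mathcal F$ consist of the restrictions to $Z_G$ of all $\ell\in\mathcal H$ and of all functions $\langle\nabla q_D(\cdot),e\rangle$ with $e\in E$ and $G\subseteq\cl D$. By \eqref{eq:uniform} it is a finite family of affine functions. Let $p_n$ be the projection of $y_n$ onto $Z_G$. Passing to a subsequence, we may assume that for each $\ell\in\mathcal F$ the sequence $\ell(p_n)$ either tends to zero or is bounded away from zero.

The functions of the first kind have a common zero in $Z_G$, since the range of an affine map is closed. The projection $z_n$ of $p_n$ onto their common zero set satisfies $z_n-p_n\to0$. Thus $y_n-z_n\to0$, and there is $\delta>0$ such that for large $n$
\begin{equation}\label{eq:gap}
\ell(z_n)=0\quad\text{or}\quad|\ell(z_n)|\ge2\delta\qquad\forall\ell\in\mathcal F.
\end{equation}
By \eqref{eq:uniform} there is $r>0$, independent of $n$, such that
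\begin{equation}\label{eq:r}
|\ell^\circ(u)|\le\delta,\qquad\|\nabla q_D(z_n+u)-\nabla q_D(z_n)\|\le\delta
\end{equation}
whenever $\|u\|\le r$, $\ell\in\mathcal H$ and $G\subseteq\cl D$.

Fix $n$ so large that \eqref{eq:gap} holds, $\varepsilon_n<\delta$ and $\|y_n-z_n\|+f(y_n)/\delta\le r$. Write $y=y_n$, $z=z_n$, $h=y-z$. Every $\ell\in\mathcal H$ either vanishes at $z$ or has no zero in $B(z,r)$. Therefore $z+th\in G$ for $0<t\le1$, and for every cell $D$ with $z\in\cl D$
\begin{equation}\label{eq:conic}
\cl D\cap B(z,r)=(z+T_{\cl D}(z))\cap B(z,r).
\end{equation}

\textbf{Step 3: a direction of uniform descent.}
We have $z\in\cl G\subseteq V$ and $h\in T_V(z)$. Since $z\in Z_G$, also $f(z)=0$ and $f'(z;h)=0$. By \eqref{eq:A} there are $t_k\downarrow0$ and $h_k\to h$ with $z+t_kh_k\in S$, and we may assume that these points lie in one cell $D\subseteq X$. Then $z\in\cl D$, and $h_k$ and $h$ belong to $T=T_{\cl D}(z)$. By \eqref{eq:conic}, $y\in\cl D$. Hence $G\subseteq\cl D$, and $q_D=q_G$ on $\aff G$.

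The admissible polynomial $p(u)=q_D(z+u)-\langle\nabla q_D(z),u\rangle$ satisfies $p(0)=0$, $\nabla p(0)=0$ and $p(h)=f(y)>0$. So it is not concave, and is either a quadratic form or a nonnegative convex polynomial. Fix $k$ with $p(h_k)>0$. Then $p(t_kh_k)>0$. For a form this is clear. In the convex case $p$ would otherwise vanish on $[0,t_kh_k]$, and hence on $\R h_k$.

Since $q_D(z+t_kh_k)\le0$, it follows that $\langle\nabla q_D(z),h_k\rangle<0$. So $\langle\nabla q_D(z),e\rangle<0$ for some $e\in E\cap T$, and by \eqref{eq:gap} this number is at most $-2\delta$.

By \eqref{eq:conic}, the segment $y+se$, $0\le s\le f(y)/\delta$, lies in $\cl D\subseteq X$. By \eqref{eq:r}, the derivative of $f$ along it is at most $-\delta$. Its endpoint therefore belongs to $S$, and $\delta\dist(y,S)\le f(y)$. This contradicts \eqref{eq:yn}, because $\varepsilon_n<\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
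1. Clearly (a) implies (b), and (b) implies (c) because $f(M)$ is finite. Assume (c), and let $r\ge0$ bound $\dist(\cdot,S)$ on $M$. For $f(x)<\rho$ the estimate in (a) is given by Theorem~\ref{thm:descent}. For $x\in V$ with $f(x)\ge\rho$ the same theorem yields
\[
\dist(x,S)\le C\big(f(x)+f(x)^\gamma\big)+(r/\rho)f(x).
\]
So (c) implies (a).

If $M=\emptyset$, both (c) and (d) hold, so let $M\ne\emptyset$. Assume (c). For each nonempty polyhedron $P$ from Lemma~\ref{lem:M}, apply Lemma~\ref{lem:W} with $a\in P$ and $K=0^+P$. The union of the resulting sets satisfies \eqref{eq:R}. Conversely, assume \eqref{eq:R}. By Lemma~\ref{lem:M} and \eqref{eq:Motzkin}, $M$ lies within bounded distance of $0^+M\subseteq0^+W$, and $0^+W$ lies within bounded distance of $W\subseteq S$. This gives (c).

2. Conditions \eqref{eq:R} and \eqref{eq:A} are sufficient by part~1 and Lemma~\ref{lem:A}. It remains to derive them from a H\"older bound with exponent $\alpha\in(1/2,1]$. Such a bound implies (b), and hence \eqref{eq:R}. Let $x\in V$, $f(x)=0$, $h\in T_V(x)$ and $f'(x;h)\le0$. For small $t>0$ the points $x+th$ lie in one cell contained in $V$, so $[f]_+(x+th)=O(t^2)$. Then $\dist(x+th,S)=O(t^{2\alpha})=o(t)$, and $h\in T_S(x)$.
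\end{proof}

\begin{corollary}\label{cor:convex}
If $S$ is a finite union of closed convex sets, in particular if all pieces of $f$ are convex, then \eqref{eq:R} is equivalent to $0^+M\subseteq0^+S$. If $f$ is piecewise affine, this inclusion is necessary and sufficient for an error bound on $V$, and for $X=\R^d$ so is \eqref{eq:D}.
\end{corollary}

\begin{proof}
Let $S=\bigcup_iS_i$ with $S_i$ closed and convex, and pick $s_i\in S_i$. Since $s_i+0^+S_i\subseteq S$, the function $\dist(\cdot,S)$ is bounded on $0^+S$ by \eqref{eq:union}. Hence $0^+M\subseteq0^+S$ implies (c), and so \eqref{eq:R}. The converse is trivial.

For piecewise affine $f$ condition \eqref{eq:A} is automatic, since $f(x+th)=f(x)+tf'(x;h)$ for small $t>0$. Moreover, $[f]_+$ is bounded on a ray with direction $z$ exactly when $[f]_+^\infty(z)=0$. So $0^+M$ is contained in the left-hand side of \eqref{eq:D}, and \eqref{eq:D} is sufficient. Conversely, let (b) hold and let $z$ belong to that left-hand side. A ray in $V$ with direction $z$ then stays within bounded distance of $S$, and by \eqref{eq:Motzkin} of the closed cone $0^+S$. Thus $z\in0^+S$.
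\end{proof}

\begin{remark}
Local minimisers must be taken relative to $V$. The test in \cite[Lemma~7]{D} instead intersects $V$ with the sets of unconstrained minimisers of the convex components of $f$, and as stated it is not sufficient. It is passed by $f(u,v)=\min\{[u]_+,1+|v|\}$ and $V=\{v=1\}\cup\{(0,0)\}$, although $f(u,1)\le2$ and $\dist((u,1),S)=[u]_+$. The reason is that $0^+(P\cap Q)=0^+P\cap0^+Q$ fails for disjoint polyhedra. The proof of criterion \eqref{eq:D} given above does not use that lemma.
\end{remark}

The next example shows that $0^+W$ in \eqref{eq:R} cannot be replaced by $0^+S$. It also shows that \eqref{eq:D} is not sufficient for quadratic pieces, however the recession function is defined.

\begin{example}\label{ex:rays}
Let $X=\R^3$, $V=\{(u,v,0)\mid u,v\ge0\}$ and
\[
f(u,v,w)=1-vw+\min\{w,0\}+u\min\{[w]_+,1\}.
\]
This function has three quadratic pieces and equals $1$ on $V$, so $M=V=0^+V$. For $t\ge0$ one has $f(t,0,-1)=0$. If $a\ge0$, $b>0$ and $w=\max\{1,a/b\}$, then
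\[
f(ta,1+tb,w)=1-w+t(a-bw)\le0 .
\]
Hence $0^+V\subseteq0^+S$, and $f$ has an error bound on every ray in $V$.

Now let $x_n=(4n^2,2n,0)$, $n\ge1$. On $B(x_n,n)$ one has $u\ge3n^2$, $1\le v\le3n$ and $|w|\le n$. If $w\le0$, then $f=1+(1-v)w\ge1$. If $w\ge0$, then $vw\le3n^2\min\{w,1\}$, and again $f\ge1$. Thus $\dist(x_n,S)\ge n$ while $f(x_n)=1$, and there is no H\"older error bound on $V$.
\end{example}

\begin{example}
Theorem~\ref{thm:main} does not extend to all cubic polynomials. Let $V=X=\R^2$ and $f(u,v)=1+u+u^2v$. The gradient never vanishes, so $M=\emptyset$ and both \eqref{eq:R} and \eqref{eq:A} hold. But $\emptyset\ne S\subseteq\{v\le1/4\}$ and $f(0,v)=1$ for all $v$, so (b) fails.

Nor does it extend to sums of a convex and a concave polynomial. For $f(u,v)=u^4-v^2$, $X=\R^2$ and $V=\{v=0\}$ one has $M=\emptyset$ and $T_S(0)=\R^2$. Yet $\dist((u,0),S)\sim u^2$ as $u\to0$, so there is no error bound on $V$.
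\end{example}

\subsection{Error bounds on arbitrary sets: the piecewise affine case}\label{sub:frames}

Here $f$ is piecewise affine, $X=\R^d$, and $V$ is any subset of $\R^d$. Single directions no longer suffice, and we replace them by an analogue at infinity of the Frenet frames of convergent sequences used by Cabrer and Mundici \cite{CabM}.

\begin{definition}
An orthonormal tuple $(u_1,\dots,u_k)$, $1\le k\le d$, is an \emph{asymptotic frame} of $V$ if some sequence $x_n\in V$ satisfies
\begin{equation}\label{eq:frame}
x_n=\sum_{i=1}^kt_{in}u_i+o(t_{kn}),\qquad t_{kn}\to+\infty,\qquad\frac{t_{in}}{t_{i+1,n}}\to+\infty\quad(i<k).
\end{equation}
The frame \emph{lies in} a cone $Q$ if $u_1+\varepsilon u_2+\dots+\varepsilon^{k-1}u_k\in Q$ for all small $\varepsilon>0$.
\end{definition}

\begin{theorem}\label{thm:frames}
A piecewise affine $f$ with $S\neq\emptyset$ has an error bound on a set $V\subseteq\R^d$ if and only if every asymptotic frame of $V$ that lies in $\{z\mid[f]^\infty_+(z)=0\}$ also lies in $0^+S$.
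\end{theorem}

\begin{proof}
Let $p=[f]_+^\infty$ and let $g$ be the $\ell_\infty$-distance to $0^+S$. A piecewise affine function is a finite min-max of affine functions \cite{GZ}, and its recession function is obtained by dropping the constant terms. Hence $[f]_+-p$ is bounded, and the positively homogeneous functions $p$ and $g$ are min-max combinations of linear forms. By \eqref{eq:Motzkin}, $g$ differs from the $\ell_\infty$-distance to $S$ by a bounded function. By Robinson's theorem (\cite{Robinson}; see \cite[Thm.~4]{D}), $f$ has an error bound on $\{f<\rho_0\}$ for some $\rho_0>0$. Consequently $f$ has an error bound on $V$ if and only if $g/(1+p)$ is bounded on $V$.

Fix an orthonormal tuple $(u_1,\dots,u_k)$. For small $\eta>0$, no difference of two of these linear forms takes both signs on the cone
\[
\Big\{\sum_it_iu_i\Bigm|t_1\ge0,\ 0\le t_{i+1}\le\eta t_i\ (i<k)\Big\}.
\]
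So on this cone $p=\sum_i\alpha_it_i$ and $g=\sum_i\beta_it_i$. As $p,g\ge0$, the first nonzero coefficient of each sum, if there is one, is positive. The tuple lies in $\{p=0\}$ if and only if $\alpha=0$, and in $0^+S$ if and only if $\beta=0$.

Suppose that an asymptotic frame has $\alpha=0$ and $\beta\ne0$. Since $p$ and $g$ are Lipschitz, the sequence \eqref{eq:frame} satisfies $p(x_n)=o(t_{kn})$ and $\liminf g(x_n)/t_{kn}>0$. So $g/(1+p)$ is unbounded on $V$.

Conversely, let $x_n\in V$ and $g(x_n)/(1+p(x_n))\to+\infty$. Then $\|x_n\|\to\infty$. Pass to a subsequence with $x_n/\|x_n\|\to u_1$, and put $t_{1n}=\langle x_n,u_1\rangle$. The remainder $x_n-t_{1n}u_1$ is orthogonal to $u_1$ and is $o(t_{1n})$. If it is unbounded, repeat the construction for a subsequence of remainders tending to infinity. After at most $d$ steps we obtain \eqref{eq:frame} with a bounded remainder.

Since $g(x_n)\to+\infty$, we have $\beta\ne0$. Let $\beta_j$ be its first nonzero entry. Then $g(x_n)\sim\beta_jt_{jn}$, so $p(x_n)=o(t_{jn})$, which forces $\alpha_1=\dots=\alpha_j=0$. Thus $(u_1,\dots,u_j)$ is an asymptotic frame of $V$ that lies in $\{p=0\}$ but not in $0^+S$.
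\end{proof}

\begin{example}
Let $f(u,v)=\min\{|u|,1\}$ and $V=\{v\ge u^2\}$. Then $0^+V\subseteq0^+S=\{u=0\}$, so \eqref{eq:D} holds. However, $[f]_+^\infty=0$, and the points $(n,n^2)$ give the asymptotic frame $((0,1),(1,0))$, which does not lie in $0^+S$. So $f$ has no error bound on this closed convex set.
\end{example}

\section{Error bounds for systems with a nonlinear constraint}\label{sec:systems}

If $F$ and $H$ are piecewise affine maps, then $X=\{x\mid F(x)=0,\ H(x)\le0\}$ is a polyhedral union. Theorem~\ref{thm:main} therefore characterises error bounds for the system $F=0$, $H\le0$, $f\le0$ on polyhedral unions contained in $X$. If $f\ge0$ on $\R^d$, it applies on any polyhedral union to the full residual $f+\|F\|_\infty+\sum_i[H_i]_+$, which is piecewise admissible. A nonlinear equation can be treated as well.

\begin{theorem}
Let $X$ be a polyhedron, $V\subseteq X$ a polyhedral union, and $\Omega=\{x\in X\mid f(x)=0\}\ne\emptyset$. The inequality
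\[
\tau\dist(x,\Omega)\le|f(x)|+|f(x)|^\gamma\quad\forall x\in V
\]
holds for some $\tau>0$ if and only if $f$ and $-f$ both satisfy \eqref{eq:R}. It holds without the term $|f(x)|^\gamma$ if and only if both satisfy \eqref{eq:R} and \eqref{eq:A}.
\end{theorem}

\begin{proof}
If $x\in X$ and $f(x)\ge0$, every segment from $x$ to a point of $S$ meets $\Omega$, so $\dist(x,\Omega)=\dist(x,S)$. The same argument applies to $-f$ when $f(x)\le0$. Now use Theorem~\ref{thm:main} for $f$ and for $-f$.
\end{proof}

For one quadratic polynomial and $V=X=\R^d$, local extrema are global, so $M=\emptyset$ for both $f$ and $-f$. This recovers the global bound of Luo and Sturm \cite{LS}.

\begin{thebibliography}{99}

\bibitem{AC} D.~Az\'e and J.-N.~Corvellec. Characterizations of error bounds for lower semicontinuous functions on metric spaces. \emph{ESAIM Control Optim. Calc. Var.}, 10:409--425, 2004.

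\bibitem{CabM} L.~M.~Cabrer and D.~Mundici. Severi-Bouligand tangents, Frenet frames and Riesz spaces. arXiv:1308.0662, 2013.

\bibitem{Contesse} L.~Contesse. Une caract\'erisation compl\`ete des minima locaux en programmation quadratique. \emph{Numer. Math.}, 34:315--332, 1980.

\bibitem{CM} J.-N.~Corvellec and V.~V.~Motreanu. Nonlinear error bounds for lower semicontinuous functions on metric spaces. \emph{Math. Program.}, 114:291--319, 2008.

\bibitem{CCHP} Y.~Cui, T.-H.~Chang, M.~Hong, and J.-S.~Pang. A study of piecewise linear-quadratic programs. \emph{J. Optim. Theory Appl.}, 186:523--553, 2020.

\bibitem{DHP} S.~T.~Dinh, H.~V.~H\`a, and T.~S.~Pham. H\"older-type global error bounds for non-degenerate polynomial systems. arXiv:1411.0859, 2014.

\bibitem{D} M.~V.~Dolgopolik. Nonlocal error bounds for piecewise affine functions. arXiv:2210.02606, 2022.

\bibitem{GZ} V.~V.~Gorokhovik and O.~I.~Zorko. Piecewise affine functions and polyhedral sets. \emph{Optimization}, 31:209--221, 1994.

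\bibitem{Gowda} M.~S.~Gowda. An analysis of zero set and global error bound properties of a piecewise affine function via its recession function. \emph{SIAM J. Matrix Anal. Appl.}, 17:594--609, 1996.

\bibitem{Gw} J.~Gwo\'zdziewicz. The \L ojasiewicz exponent of an analytic function at an isolated zero. \emph{Comment. Math. Helv.}, 74:364--375, 1999.

\bibitem{Han} Y.~Han. Global and local error bounds: characterizations via directional derivatives and tangent cones. arXiv:2607.29004, 2026.

\bibitem{Hoffman} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{JPT} L.~Jiao, T.-S.~Pham, and N.~V.~Tuyen. Exact penalty functions in optimization with unbounded constraint sets. arXiv:2507.03424, 2025.

\bibitem{Kurdyka} K.~Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48:769--783, 1998.

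\bibitem{LNP} H.~A.~Le Thi, H.~V.~Ngai, and T.~Pham Dinh. Error bounds via exact penalization with applications to concave and quadratic systems. \emph{J. Optim. Theory Appl.}, 171:228--250, 2016.

\bibitem{GLi} G.~Li. Global error bounds for piecewise convex polynomials. \emph{Math. Program.}, 137:37--64, 2013.

\bibitem{WLi95} W.~Li. Error bounds for piecewise convex quadratic programs and applications. \emph{SIAM J. Control Optim.}, 33:1510--1529, 1995.

\bibitem{WLi97} W.~Li. Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities. \emph{SIAM J. Optim.}, 7:966--978, 1997.

\bibitem{LS} Z.-Q.~Luo and J.~F.~Sturm. Error bounds for quadratic systems. In \emph{High Performance Optimization}, pages 383--404. Kluwer, Dordrecht, 2000.

\bibitem{Majthay} A.~Majthay. Optimality conditions for quadratic programming. \emph{Math. Program.}, 1:359--365, 1971.

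\bibitem{NZ00} K.~F.~Ng and X.~Y.~Zheng. Global error bounds with fractional exponents. \emph{Math. Program.}, 88:357--370, 2000.

\bibitem{NZ03} K.~F.~Ng and X.~Y.~Zheng. Error bounds of constrained quadratic functions and piecewise affine inequality systems. \emph{J. Optim. Theory Appl.}, 118:601--618, 2003.

\bibitem{Ngai} H.~V.~Ngai. Global error bounds for systems of convex polynomials over polyhedral constraints. \emph{SIAM J. Optim.}, 25:521--539, 2015.

\bibitem{Robinson} S.~M.~Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Program. Stud.}, 14:206--214, 1981.

\bibitem{Rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, Princeton, 1970.

\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets. \emph{Variational Analysis}. Springer, Berlin, 1998.

\end{thebibliography}

\end{document}
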